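\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Test systems for the signature representation]{On test systems and stability for the signature representation of system reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Marichal, Mathonet, and Waldhauser proved that, at a given time, Samaniego's signature representation is valid for all coherent systems of $n\geqslant 3$ components exactly when the component states are exchangeable. We show that it is enough to require the representation for two explicit series-parallel designs, under all allocations of the components. No single coherent design is enough in general, but one is enough for identically distributed components. We then make the characterization quantitative. The total variation distance between the law of the states and its symmetrization is at most $n-1$ times the largest error of the representation, and this constant is sharp. We determine, up to absolute factors and for every $M$, the best constant that can be reached with only $M$ coherent systems. We also show that the best constant that can be reached with two designs is $2^{n/2+O(\log n)}$.
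\end{abstract}

\maketitle

\section{Introduction}

Fix an integer $n\geqslant 3$ and a set $[n]=\{1,\ldots,n\}$ of components, whose lifetimes $X_1,\ldots,X_n$ have an arbitrary joint c.d.f.\ $F$. A system built from these components is described by a \emph{structure function} $\phi\colon\{0,1\}^n\to\{0,1\}$. It is \emph{coherent} if $\phi$ is nondecreasing and every variable is essential, that is, $\phi$ really depends on it. We write $\Phi_n$ for the set of coherent structure functions. The \emph{state} of component $i$ at time $t>0$ is the indicator $\chi_i(t)$ of the event $(X_i>t)$. If $T$ is the lifetime of the system, its reliability is $\overline{F}_\phi(t)=\Pr(T>t)$. We also set $\overline{F}_{k:n}(t)=\Pr(X_{k:n}>t)$, where $X_{k:n}$ is the $k$th smallest component lifetime.

For continuous i.i.d.\ lifetimes, Samaniego~\cite{Sam85} obtained the representation
\begin{equation}\label{eq:rep}
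\overline{F}_\phi(t)=\sum_{k=1}^n s_k\,\overline{F}_{k:n}(t),
\end{equation}
in which the \emph{signature} $(s_1,\ldots,s_n)$ is determined by $\phi$ alone. For general $F$ we define the signature by Boland's formula~\cite{Bol01}
\begin{equation}\label{eq:boland}
s_k=\phi_{n-k+1}-\phi_{n-k},\qquad \phi_k=\binom{n}{k}^{-1}\sum_{|\bfx|=k}\phi(\bfx),
\end{equation}
where $|\bfx|=x_1+\cdots+x_n$.

The range of validity of (\ref{eq:rep}) has been studied at length. The formula extends to exchangeable lifetimes \cite{KocMukSam99,NavRyc07}. Marichal, Mathonet, and Waldhauser \cite[Thm.~4]{MMW} proved that, for a fixed $t$, it holds for all $\phi\in\Phi_n$ if and only if $\chi_1(t),\ldots,\chi_n(t)$ are exchangeable. The version in which inessential variables are allowed is due to Dukhovny~\cite[Thm.~4]{Duk07}. Later, Marichal et al.~\cite{MMNP} extended the characterization to the joint reliability of two systems. Navarro and Fern\'andez-S\'anchez~\cite{NavFer20} established (\ref{eq:rep}) for identically distributed components with a diagonal-dependent copula, and Navarro, Rychlik, and Spizzichino~\cite{NavRycSpi21} gave necessary and sufficient conditions in terms of the marginals and the copula.

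The theorem of \cite{MMW} raises two questions which, to our knowledge, have not been answered. For how few systems must (\ref{eq:rep}) be assumed in order to force exchangeability? And what can be concluded when (\ref{eq:rep}) holds only approximately?

By the \emph{design} of $\phi$ we mean the set $\D(\phi)$ of structure functions obtained from $\phi$ by permuting the variables, that is, by reallocating the components. The proof in \cite{MMW} uses $n-1$ designs, besides the series system, for which (\ref{eq:rep}) is trivial. We show that, for every $n\geqslant 3$, the designs of the two systems
\begin{equation}\label{eq:ladders}
\begin{aligned}
\alpha_n(\bfx)&=x_1\wedge(x_2\vee(x_3\wedge(x_4\vee\cdots))),\\
\beta_n(\bfx)&=x_1\vee(x_2\wedge(x_3\vee(x_4\wedge\cdots)))
\end{aligned}
\end{equation}
are enough, and that the first one alone is enough when the components are equally reliable at time $t$ (Theorem~\ref{thm:two}). Without such an assumption, no single design is enough (Proposition~\ref{prop:one}).

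For the second question, let $\varepsilon_\phi(t)$ be the left-hand side of (\ref{eq:rep}) minus its right-hand side. Let $\Delta(t)$ be the total variation distance between the law of the state vector and the law of a uniformly permuted copy of it. We prove (Theorem~\ref{thm:stab}) the sharp inequalities
$$
\frac{\Delta(t)}{n-1}\leqslant\max_{\phi\in\Phi_n}|\varepsilon_\phi(t)|\leqslant\Delta(t),
$$
which contain the theorem of \cite{MMW}. More generally, for a nonempty family $\Psi\subseteq\Phi_n$, let $\kappa(\Psi)$ be the least constant such that
\begin{equation}\label{eq:kappa}
\Delta(t)\leqslant\kappa(\Psi)\,\max_{\phi\in\Psi}|\varepsilon_\phi(t)|\qquad\mbox{for all $F$ and all $t>0$},
\end{equation}
with $\kappa(\Psi)=\infty$ if there is none. Put $d=2^n-n-1$. We show (Theorem~\ref{thm:trade}) that $\kappa(\Psi)=\infty$ if $|\Psi|<d$ and that, for every $M\geqslant d$, the smallest value of $\kappa(\Psi)$ with $|\Psi|\leqslant M$ is within absolute constant factors of
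$$
n+\frac{n^{1/4}\,2^{n/2}}{\sqrt{\log(2M/d)}}\, .
$$
Every family of series-parallel systems has $\kappa(\Psi)\geqslant 2^{n-3}$ (Example~\ref{ex:sp}). Our last result is that, for a well-chosen pair of designs, $\kappa(\Psi)$ is at most $2^{n/2}$ times a polynomial in $n$, and that this is optimal for two designs up to a polynomial factor (Theorem~\ref{thm:pair}).

We identify Boolean vectors with subsets of $[n]$, and we call the family $L_k$ of $k$-element subsets the $k$th \emph{level}. For real functions on a finite set, $\ip{f}{g}$, $\|f\|_1$, and $\|f\|_2$ refer to the counting measure, and $f(\mathcal{S})$ is the sum of $f$ over a subset $\mathcal{S}$ of its domain. The symmetric group $\Sym_n$ acts on set functions by $(\sigma f)(A)=f(\sigma^{-1}A)$. Thus $\sigma\phi$ is the system in which component $\sigma(i)$ occupies position $i$. We put $\tilde f(A)=f([n]\setminus A)$. The \emph{dual} of $\phi$ is $\phi^*=1-\tilde\phi$, so that
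\begin{equation}\label{eq:dual}
\ip{f}{\sigma\phi^*}=\ip{f}{1}-\ip{\tilde f}{\sigma\phi}.
\end{equation}
A structure function is \emph{series-parallel} if it can be written with $\wedge$ and $\vee$ using each variable exactly once. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $\log$ is the natural logarithm.

\section{Characterization of exchangeability by two designs}

This section shows that the designs of $\alpha_n$ and $\beta_n$ can replace $\Phi_n$ in \cite[Thm.~4]{MMW}, and that the number two cannot be lowered.

Let $\mu_t(A)$ be the probability that $A$ is the set of working components at time $t$, and put
$$
\overline\mu_t(A)=\binom{n}{|A|}^{-1}\mu_t(L_{|A|}),\qquad \lambda_t=\mu_t-\overline\mu_t\, .
$$
Then $\Delta(t)=\frac12\|\lambda_t\|_1$, and the states are exchangeable at time $t$ exactly when $\lambda_t=0$. The function $\lambda_t$ lies in the $d$-dimensional space
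$$
Z=\{\lambda\colon 2^{[n]}\to\R \,:\, \lambda(L_k)=0\mbox{ for }k=0,\ldots,n\}.
$$
We start with the reduction to linear algebra. Its first part is contained in the proof of \cite[Prop.~3]{MMW}.

\begin{proposition}\label{prop:lin}
Let $t>0$. For every $\phi\in\Phi_n$ we have $\overline F_\phi(t)=\ip{\mu_t}{\phi}$ and $\varepsilon_\phi(t)=\ip{\lambda_t}{\phi}$. Moreover, for every $\lambda\in Z$ there is an absolutely continuous $F$ for which $\lambda_t$ is a positive multiple of $\lambda$.
\end{proposition}

\begin{proof}
The first identity is clear. Since $\overline F_{k:n}(t)=\sum_{j>n-k}\mu_t(L_j)$ and $\phi_0=0$, formula (\ref{eq:boland}) gives
\begin{equation}\label{eq:abel}
\sum_{k=1}^n s_k\,\overline F_{k:n}(t)=\sum_{j=1}^n\phi_j\,\mu_t(L_j)=\ip{\overline\mu_t}{\phi},
\end{equation}
whence the second identity.

Given $\lambda\in Z$, choose $\eta>0$ so small that $2^{-n}+\eta\lambda$ is a probability distribution on $\{0,1\}^n$. Let $\xi$ have this distribution, let $U_1,\ldots,U_n$ be i.i.d.\ uniform on $(0,1)$ and independent of $\xi$, and set $X_i=t(\xi_i+U_i)$. The state vector at time $t$ is $\xi$, so $\lambda_t=\eta\lambda$.
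\end{proof}

The functions in (\ref{eq:ladders}) are defined formally by $\alpha_1=\beta_1=x_1$ and
$$
\alpha_m=x_1\wedge\beta_{m-1}(x_2,\ldots,x_m),\qquad \beta_m=x_1\vee\alpha_{m-1}(x_2,\ldots,x_m).
$$
They are coherent and $\beta_m=\alpha_m^*$. For $m\geqslant 2$, the function $\alpha_m$ vanishes on singletons, and hence $\beta_m$ equals $1$ on all sets of size $m-1$. The next lemma says that this is the only level which each design fails to detect.

\begin{lemma}\label{lem:ladder}
Let $m\geqslant 2$ and $f\colon 2^{[m]}\to\R$.
\begin{enumerate}
\item[$(a)$] The number $\ip{f}{\sigma\alpha_m}$ is independent of $\sigma\in\Sym_m$ if and only if $f$ is constant on each level $L_k$ with $k\neq 1$.
\item[$(b)$] The number $\ip{f}{\sigma\beta_m}$ is independent of $\sigma\in\Sym_m$ if and only if $f$ is constant on each level $L_k$ with $k\neq m-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
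For each $m$, assertions $(a)$ and $(b)$ are equivalent by (\ref{eq:dual}). The condition in $(a)$ is sufficient because $\alpha_m$ vanishes on $L_1$. We prove its necessity by induction on $m$. For $m=2$ the levels $L_0$ and $L_2$ have one element each, so there is nothing to prove.

Let $m\geqslant 3$ and suppose that $\ip{f}{\sigma\alpha_m}$ is independent of $\sigma$. Fix $i\in[m]$ and put $f_i(B)=f(B\cup\{i\})$ for $B\subseteq[m]\setminus\{i\}$. If $\sigma(1)=i$, then $\ip{f}{\sigma\alpha_m}$ is the inner product of $f_i$ with $\beta_{m-1}(x_{\sigma(2)},\ldots,x_{\sigma(m)})$. By $(b)$ for $m-1$, the function $f_i$ is constant on each of its levels, except possibly level $m-2$. As $i$ is arbitrary, we get
$$
f(A)=f(A')\qquad\mbox{whenever $|A|=|A'|\neq m-1$ and $A\cap A'\neq\varnothing$}.
$$
For $k\geqslant 2$, any two $k$-sets meet a common $k$-set. Hence $f$ is constant on $L_k$ for $2\leqslant k\leqslant m-2$.

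It follows that the contribution to $\ip{f}{\sigma\alpha_m}$ of each level other than $L_{m-1}$ is independent of $\sigma$. The same must then be true of $L_{m-1}$. Since $\beta_{m-1}$ equals $1$ on all sets of size $m-2$, we have $\alpha_m([m]\setminus\{j\})=1$ exactly when $j\neq 1$. The contribution of $L_{m-1}$ is therefore
$$
f(L_{m-1})-f([m]\setminus\{\sigma(1)\}),
$$
and so $f$ is constant on $L_{m-1}$ as well.
\end{proof}

\begin{theorem}\label{thm:two}
For every $F$ and every $t>0$, the following conditions are equivalent.
\begin{enumerate}
\item[$(i)$] The states $\chi_1(t),\ldots,\chi_n(t)$ are exchangeable.
\item[$(ii)$] Representation (\ref{eq:rep}) holds for every $\phi\in\D(\alpha_n)\cup\D(\beta_n)$.
\item[$(iii)$] The map $\phi\mapsto\overline F_\phi(t)$ is constant on $\D(\alpha_n)$ and constant on $\D(\beta_n)$.
\item[$(iv)$] Representation (\ref{eq:rep}) holds for every $\phi\in\D(\alpha_n)$, and $\Pr(X_i>t)$ does not depend on $i$.
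\end{enumerate}
Each of them implies that (\ref{eq:rep}) holds for every $\phi\in\Phi_n$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lin}, condition $(i)$ implies (\ref{eq:rep}) for every $\phi\in\Phi_n$. In particular it implies $(ii)$ and $(iv)$.

$(ii)\Rightarrow(iii)$ All members of a design have the same signature.

$(iii)\Rightarrow(i)$ Apply both parts of Lemma~\ref{lem:ladder} to $\mu_t$. Since $n-1\neq 1$, this function is constant on every level.

$(iv)\Rightarrow(i)$ The reliability is constant on $\D(\alpha_n)$, so $\mu_t$ is constant on every level other than $L_1$. Thus $\Pr(X_i>t)-\mu_t(\{i\})$ does not depend on $i$, and neither does $\mu_t(\{i\})$.
\end{proof}

One design is never enough, even if (\ref{eq:rep}) is imposed at all times.

\begin{proposition}\label{prop:one}
For every $\phi\in\Phi_n$ there is an absolutely continuous $F$ such that, for every $t>0$, representation (\ref{eq:rep}) holds for all members of $\D(\phi)$ and the states at time $t$ are not exchangeable.
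\end{proposition}

\begin{proof}
If $\phi(\{i\})=1$ and $\phi([n]\setminus\{j\})=0$, then $x_i\leqslant\phi(\bfx)\leqslant x_j$ for all $\bfx$. This forces $\phi(\bfx)=x_i$, which is not coherent. Hence $\phi=0$ on $L_1$ or $\phi=1$ on $L_{n-1}$.

Let $V_1<\cdots<V_n$ be the order statistics of $n$ i.i.d.\ exponential variables, let $\pi$ be an independent random permutation, and set $X_{\pi(k)}=V_k$. Then $F$ is absolutely continuous and, for $A\in L_k$ with $1\leqslant k\leqslant n-1$,
$$
\mu_t(A)=\Pr(V_{n-k}\leqslant t<V_{n-k+1})\,\Pr\big(\{\pi(n-k+1),\ldots,\pi(n)\}=A\big).
$$
The first factor is positive. If $\phi=0$ on $L_1$, take $\pi$ uniform among the permutations with $\pi(n-1)<\pi(n)$. The second factor is then constant on $L_k$ exactly when $k\neq 1$. So $\lambda_t$ is nonzero and supported on $L_1$, and $\ip{\lambda_t}{\sigma\phi}=0$ for all $\sigma$. If $\phi=1$ on $L_{n-1}$, use the condition $\pi(1)<\pi(2)$ instead. Then $\lambda_t$ is nonzero and supported on $L_{n-1}$, and $\ip{\lambda_t}{\sigma\phi}=\lambda_t(L_{n-1})=0$.
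\end{proof}

The same two designs can replace $\Phi_n$ in \cite[Thm.~6 and Prop.~7]{MMW}. Suppose that $F$ has no ties, that is, $\Pr(X_i=X_j)=0$ for $i\neq j$. Let $q(A)$ be the probability that $A$ consists of the $|A|$ longest-lived components, so that $q(L_k)=1$ for all $k$. Marichal and Mathonet \cite[Thm.~3]{MarMat11} proved that
\begin{equation}\label{eq:probsig}
\Pr(T=X_{k:n})=\phi^q_{n-k+1}-\phi^q_{n-k},\qquad\mbox{where }\phi_k^q=\sum_{A\in L_k}q(A)\,\phi(A).
\end{equation}

\begin{corollary}\label{cor:prob}
Suppose that $F$ has no ties and let $t>0$. If one of the properties
\begin{enumerate}
\item[$(a)$] $\overline F_\phi(t)=\sum_{k=1}^n\Pr(T=X_{k:n})\,\overline F_{k:n}(t)$,
\item[$(b)$] $\Pr(T=X_{k:n})=s_k$ for all $k\in[n]$
\end{enumerate}
holds for every $\phi\in\D(\alpha_n)\cup\D(\beta_n)$, then it holds for every $\phi\in\Phi_n$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:ladder}, the only $\lambda\in Z$ orthogonal to both designs is $0$. By (\ref{eq:probsig}) and the computation in (\ref{eq:abel}), property $(a)$ says that $\ip{\lambda}{\phi}=0$ for the element $\lambda(A)=\mu_t(A)-q(A)\,\mu_t(L_{|A|})$ of $Z$. This settles $(a)$.

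Property $(b)$ gives $\phi^q_k=\phi_k$ for all $k$, and hence $\ip{\lambda}{\phi}=0$ for the element $\lambda(A)=q(A)-\binom{n}{|A|}^{-1}$ of $Z$. If this holds on both designs, then $\lambda=0$ and (\ref{eq:probsig}) reduces to (\ref{eq:boland}).
\end{proof}

\section{Stability of the signature-based decomposition}

We now study the constant $\kappa(\Psi)$ of (\ref{eq:kappa}), first for $\Psi=\Phi_n$ and then for the best family of a given size. By Proposition~\ref{prop:lin}, it is the least constant such that
\begin{equation}\label{eq:kappaZ}
\|\lambda\|_1\leqslant 2\,\kappa(\Psi)\,\max_{\phi\in\Psi}|\ip{\lambda}{\phi}|\qquad\mbox{for every }\lambda\in Z.
\end{equation}
Since $Z$ has finite dimension, $\kappa(\Psi)$ is finite exactly when the validity of (\ref{eq:rep}) on $\Psi$ forces the states to be exchangeable.

Our first lemma shows that any part of a level can be tested by one coherent system.

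\begin{lemma}\label{lem:level}
Let $1\leqslant k\leqslant n-1$ and $\mathcal S\subseteq L_k$. There is $\phi\in\Phi_n$ such that $|\ip{\lambda}{\phi}|=|\lambda(\mathcal S)|$ for every $\lambda\in Z$.
\end{lemma}

\begin{proof}
Let $\theta_{\mathcal S}$ be the indicator of $\mathcal S\cup L_{k+1}\cup\cdots\cup L_n$. It is nondecreasing, and
$$
\ip{\lambda}{\theta_{\mathcal S}}=\lambda(\mathcal S)=-\ip{\lambda}{\theta_{L_k\setminus\mathcal S}},\qquad\lambda\in Z.
$$
It remains to see that $\theta_{\mathcal S}$ or $\theta_{L_k\setminus\mathcal S}$ is coherent. If $x_i$ is inessential in $\theta_{\mathcal S}$, then removing $i$ from a $k$-set, or adding $i$ to it, shows that $\mathcal S=\{A\in L_k: i\notin A\}$. If in addition $x_j$ is inessential in $\theta_{L_k\setminus\mathcal S}$, then $i\neq j$ and every $k$-set contains exactly one of $i$ and $j$. But for $k\geqslant 2$ some $k$-set contains both, and for $k=1$ some $k$-set contains neither, since $n\geqslant 3$.
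\end{proof}

\begin{theorem}\label{thm:stab}
For every $F$ and every $t>0$, we have
$$
\frac{\Delta(t)}{n-1}\leqslant\max_{\phi\in\Phi_n}|\varepsilon_\phi(t)|\leqslant\Delta(t).
$$
For each $t$, each bound is attained by an absolutely continuous $F$ with $\Delta(t)>0$. In particular, $\kappa(\Phi_n)=n-1$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lin} we may work with an arbitrary $\lambda\in Z$. The upper bound holds because $\lambda$ has sum zero and $\phi$ is an indicator. For the lower bound, put $\mathcal S_k=\{A\in L_k:\lambda(A)>0\}$. Then $\frac12\|\lambda\|_1=\sum_{k=1}^{n-1}\lambda(\mathcal S_k)$, and we apply Lemma~\ref{lem:level} to the largest term. This also shows that the upper bound is attained when $\lambda$ is supported on one level.

Finally, for $1\leqslant k\leqslant n-1$ set
$$
\lambda(\{1,\ldots,k\})=(-1)^{n-1-k},\qquad\lambda(\{n-k+1,\ldots,n\})=-(-1)^{n-1-k},
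$$
and let $\lambda$ vanish elsewhere. Then $\lambda\in Z$ and $\frac12\|\lambda\|_1=n-1$. On each of these two chains, a nondecreasing $\phi$ is the indicator of a final segment. The first chain thus contributes $0$ or $1$ to $\ip{\lambda}{\phi}$, and the second contributes $0$ or $-1$. Hence $|\ip{\lambda}{\phi}|\leqslant 1$ for every $\phi\in\Phi_n$.
\end{proof}

\begin{remark}
Symmetrization is an $\ell_1$-contraction that fixes the exchangeable laws. Therefore the total variation distance from $\mu_t$ to the set of all exchangeable laws lies between $\Delta(t)/2$ and $\Delta(t)$.
\end{remark}

To treat smaller families we need the following lemma, proved in Appendix~\ref{app:sets}. For large $\rho$ it is a form of a known property of random $\pm1$ polytopes, due to Litvak et al.~\cite{LPRT} (see also \cite{Men19}).

\begin{lemma}\label{lem:sets}
Let $V$ be a set of $N\geqslant 2$ elements and let $\rho\geqslant 1$ be real. There is a family $\mathcal H$ of at most $\rho(N-1)$ subsets of $V$ such that every $f\colon V\to\R$ with $f(V)=0$ satisfies
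$$
\|f\|_1\leqslant C\bigg(1+\sqrt{\frac{N}{\log(2\rho)}}\,\bigg)\max_{S\in\mathcal H}|f(S)|.
$$
\end{lemma}

In the next theorem, the lower bound uses a volume estimate for intersections of slabs, in the manner of Gluskin~\cite{Glu89} and Ball and Pajor~\cite{BalPaj90}. We apply it in coordinates adapted to a chain decomposition of $2^{[n]}$. This takes the monotonicity of the systems into account and produces the factor $n^{1/4}$.

\begin{theorem}\label{thm:trade}
Let $d=2^n-n-1$. If $\Psi\subseteq\Phi_n$ and $|\Psi|<d$, then $\kappa(\Psi)=\infty$. For every integer $M\geqslant d$,
$$
c\,\bigg(n+\frac{n^{1/4}\,2^{n/2}}{\sqrt{\log(2M/d)}}\bigg)
\leqslant\min_{\substack{\Psi\subseteq\Phi_n\\ |\Psi|\leqslant M}}\kappa(\Psi)\leqslant
C\,\bigg(n+\frac{n^{1/4}\,2^{n/2}}{\sqrt{\log(2M/d)}}\bigg).
$$
\end{theorem}

\begin{proof}
If $|\Psi|<d=\dim Z$, some nonzero $\lambda\in Z$ is orthogonal to $\Psi$, so $\kappa(\Psi)=\infty$. From now on let $M\geqslant d$.

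\emph{Upper bound.} Apply Lemma~\ref{lem:sets} with $\rho=M/d$ to each of $L_1,\ldots,L_{n-1}$, and use Lemma~\ref{lem:level} to replace each resulting subset by a coherent system. We obtain a family $\Psi$ with
$$
|\Psi|\leqslant\rho\sum_{k=1}^{n-1}\Big(\binom nk-1\Big)=M
\quad\mbox{and}\quad
\kappa(\Psi)\leqslant C\bigg(n+\frac{\sum_k\binom nk^{1/2}}{\sqrt{\log(2M/d)}}\bigg).
$$
Put $w_k=1+(k-n/2)^2/n$. Then $\sum_k w_k\binom nk=\frac54\,2^n$ and $\sum_k 1/w_k=O(\sqrt n)$. The Cauchy--Schwarz inequality gives $\sum_k\binom nk^{1/2}=O(n^{1/4}2^{n/2})$, as required.

\emph{Lower bound.} Let $|\Psi|\leqslant M$ and suppose that $\kappa=\kappa(\Psi)$ is finite. Theorem~\ref{thm:stab} gives $\kappa\geqslant n-1$, so it suffices to bound $\kappa$ below by a constant times the second term.

By \cite{BTK}, the lattice $2^{[n]}$ can be partitioned into $W=\binom{n}{\lfloor n/2\rfloor}$ chains, one of which, say $\mathcal C_0$, meets every level. Let $\mathcal R=2^{[n]}\setminus\mathcal C_0$. Then $|\mathcal R|=d$, and $\lambda\mapsto\lambda|_{\mathcal R}$ is a linear bijection from $Z$ onto $\R^{\mathcal R}$. For $A\in\mathcal R$, let $y(A)$ be the sum of $\lambda(B)$ over the sets $B\supseteq A$ in the chain of $A$. The map $\lambda|_{\mathcal R}\mapsto y$ is triangular with unit diagonal, so it is a volume-preserving bijection of $\R^{\mathcal R}$.

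Given $\phi\in\Psi$, let $\tau$ be the function that is constant on each level and agrees with $\phi$ on $\mathcal C_0$. It is nondecreasing and $\{0,1\}$-valued, and $\ip{\lambda}{\tau}=0$ for $\lambda\in Z$. Hence
$$
\ip{\lambda}{\phi}=\sum_{A\in\mathcal R}\lambda(A)\,\big(\phi(A)-\tau(A)\big).
$$
On each chain, both $\phi$ and $\tau$ are indicators of final segments. So each chain contributes a difference of two terms, each of which is $0$ or a coordinate of $y$ on that chain. We conclude that
\begin{equation}\label{eq:sparse}
\ip{\lambda}{\phi}=\ip{y}{u_\phi}\qquad\mbox{for some $u_\phi\in\R^{\mathcal R}$ with }\|u_\phi\|_2^2\leqslant 2W.
\end{equation}

Put $a=\sqrt{2\log(2M/d)}$ and
$$
K=\{y\in\R^{\mathcal R}: |\ip{y}{u_\phi}|\leqslant a\sqrt{2W}\mbox{ for all }\phi\in\Psi\}.
$$
\v Sid\'ak's inequality \cite{Sid67} states that the standard Gaussian measure $\gamma$ of a finite intersection of origin-symmetric slabs is at least the product of their measures. By (\ref{eq:sparse}), each slab defining $K$ has measure at least $1-e^{-a^2/2}=1-d/(2M)$. Since $1-x\geqslant 4^{-x}$ on $[0,1/2]$, we get $\gamma(K)\geqslant 2^{-d}$, and therefore
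$$
\mathrm{vol}(K)\geqslant(2\pi)^{d/2}\,\gamma(K)\geqslant 1.
$$
On the other hand, if $y\in K$, then (\ref{eq:kappaZ}) shows that $\lambda|_{\mathcal R}$ lies in the $\ell_1$-ball of radius $R=2\kappa a\sqrt{2W}$. This ball has volume $(2R)^d/d!\leqslant(2eR/d)^d$. Thus $R\geqslant d/(2e)$. Using $d\geqslant 2^{n-1}$ and $W\leqslant 2^n/\sqrt n$, we arrive at
\[
\kappa\geqslant\frac{d}{8e\sqrt{W\log(2M/d)}}\geqslant\frac{n^{1/4}\,2^{n/2}}{16e\sqrt{\log(2M/d)}}\, .\qedhere
\]
\end{proof}

Thus the least number of individual systems that force exchangeability is exactly $2^n-n-1$, and the best constant for that number has order $n^{1/4}2^{n/2}$. At the other end, a constant of order $n$ is reached exactly when $\log M$ has order at least $2^n/n^{3/2}$.

\section{Stability with two designs}

We finally ask how small $\kappa(\Psi)$ can be when $\Psi$ consists of only two designs. The following example covers both the designs of Theorem~\ref{thm:two} and the systems constructed in \cite[Appendix]{MMW}.

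\begin{example}\label{ex:sp}
Suppose that all members of $\Psi$ are series-parallel. Take $\lambda(\bfx)=(-1)^{|\bfx|}(x_1-x_2)$, which belongs to $Z$ and has $\|\lambda\|_1=2^{n-1}$. Up to sign, $\ip{\lambda}{\phi}$ is the difference between the coefficients of $x_3\cdots x_n$ in the multilinear polynomials $\phi(1,0,x_3,\ldots,x_n)$ and $\phi(0,1,x_3,\ldots,x_n)$. If such a restriction has an inessential variable, its coefficient is $0$. Otherwise it is series-parallel and its coefficient is $\pm1$, because series and parallel composition multiply the top coefficients up to sign. Hence $|\ip{\lambda}{\phi}|\leqslant 2$ for all $\phi\in\Psi$, and $\kappa(\Psi)\geqslant 2^{n-3}$.
\end{example}

To halve the exponent, we use a structure function that takes random values on an antichain meeting half of the levels. The next lemma, proved in Appendix~\ref{app:signs}, allows us to recover all these levels from a single random function.

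\begin{lemma}\label{lem:signs}
Let $Y$ be a set of $p\geqslant 8$ elements. Let $\Omega$ be a disjoint union of at most $2(p-1)/3$ sets $\Omega_k$, where $\Omega_k$ is a copy of the family of $b_k$-subsets of $Y$, with the natural action of $\Sym_Y$. Let $g\colon\Omega\to\{-1,1\}$ be uniformly random. With probability at least $1-2p^2e^{-cp}$, the inequality
\begin{equation}\label{eq:signs}
\sum_{A\in\Omega_k}\big(f(A)-\overline f_k\big)^2\leqslant 6\,\Var_\sigma\ip{f}{\sigma g}
\end{equation}
holds for all $k$ and all $f\colon\Omega\to\R$. Here $\overline f_k$ is the mean of $f$ on $\Omega_k$, and $\sigma$ is uniform on $\Sym_Y$.
\end{lemma}

\begin{theorem}\label{thm:pair}
For every $n\geqslant 3$ there is $\psi\in\Phi_n$ such that
$$
\kappa\big(\D(\psi)\cup\D(\psi^*)\big)\leqslant C\,n^5\,2^{n/2}.
$$
Conversely, every union $\Psi$ of two coherent designs satisfies
$$
\kappa(\Psi)\geqslant\frac{c\,2^{n/2}}{n^{1/4}\sqrt{\log n}}\, .
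$$
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:trade} with $M=2\cdot n!$. For the upper bound we may assume that $n$ exceeds a large absolute constant, since for the remaining values of $n$ the choice $\psi=\alpha_n$ gives a finite constant by Theorem~\ref{thm:two}.

\emph{Construction of $\psi$.} As in Berger's unordered codes \cite{Ber61}, we reserve a few coordinates to record the size of a set. Put
$$
r=\lceil\log_2n\rceil,\quad h=\lfloor n/2\rfloor,\quad Q=[3r],\quad Y=[n]\setminus Q,\quad p=n-3r.
$$
For $2\leqslant k\leqslant r$ let $Q_k=\{k\}$. For $r<k\leqslant h$ let the $Q_k$ be distinct $r$-subsets of $Q\setminus[r]$, which is possible because $\binom{2r}{r}\geqslant 2^r\geqslant n$. Define
$$
\Omega_k=\{A\in L_k: A\cap Q=Q_k\},\qquad\Omega=\Omega_2\cup\cdots\cup\Omega_h\, .
$$
The sets $Q_k$ are pairwise incomparable, so $\Omega$ is an antichain. No member of $\Omega$ contains $1$. Each $\Omega_k$ is a copy of the family of $b_k$-subsets of $Y$, where $b_k=k-|Q_k|$ satisfies $1\leqslant b_k\leqslant p-1$.

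Since $h-1\leqslant 2(p-1)/3$, Lemma~\ref{lem:signs} applies. We can therefore fix $g\colon\Omega\to\{-1,1\}$ which satisfies (\ref{eq:signs}) and takes each sign at least twice on $\Omega_2=\{\{2,y\}:y\in Y\}$, as both properties have probability tending to $1$. Set $\psi(A)=1$ if $1\in A$, or if $A$ properly contains a member of $\Omega$, or if $A\in\Omega$ and $g(A)=1$. Set $\psi(A)=0$ otherwise.

The function $\psi$ is nondecreasing, and it equals $(1+g)/2$ on $\Omega$. A set $\{2,y\}$ with $g=1$ shows that $x_2$ is essential. A set $\{2,y\}$ with $g=-1$ shows that all variables outside $\{2,y\}$ are essential, and there are two such sets. Hence $\psi\in\Phi_n$. On $L_1$ the function $\psi$ equals $1$ only at $\{1\}$, and on $L_{n-1}$ it is identically $1$. Extending $g$ by zero outside $\Omega$, we also have
\begin{equation}\label{eq:psi}
\psi=\psi_0+\tfrac12\,g,\qquad\mbox{where $\psi_0$ is invariant under $\Sym_Y$}.
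\end{equation}

Now let $\lambda\in Z$ satisfy $|\ip{\lambda}{\phi}|\leqslant 1$ for all $\phi\in\D(\psi)\cup\D(\psi^*)$. By (\ref{eq:dual}), so does $\tilde\lambda$. We have to show that $\|\lambda\|_1=O(n^52^{n/2})$.

\emph{The levels $2\leqslant k\leqslant h$.} Fix $\pi\in\Sym_n$ and put $f(A)=\lambda(\pi A)$. For $\sigma\in\Sym_Y$ we have $|\ip{f}{\sigma\psi}|=|\ip{\lambda}{\pi\sigma\psi}|\leqslant 1$. By (\ref{eq:psi}) it follows that $\Var_\sigma\ip{f}{\sigma g}\leqslant 4$. By (\ref{eq:signs}) and the Cauchy--Schwarz inequality, the mean of $|f-\overline f_k|$ on $\Omega_k$ is at most $5\,|\Omega_k|^{-1/2}$.

Call two $k$-sets \emph{adjacent} if they have $k-1$ common elements. Adjacency makes $\Omega_k$ a regular graph of degree $b_k(p-b_k)>0$. So the mean of $|f(A)-f(A')|$ over the adjacent pairs in $\Omega_k$ is at most $10\,|\Omega_k|^{-1/2}$. We average this bound over $\pi$. Since $\Sym_n$ acts transitively on the ordered adjacent pairs of $L_k$, we get
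$$
\E_\pi|\lambda(\pi A)-\lambda(\pi A')|\leqslant 10\,|\Omega_k|^{-1/2}\qquad\mbox{for all adjacent }A,A'\in L_k\, .
$$
Any $A,B\in L_k$ are joined by a path of at most $k$ steps, whence
$$
\E_\pi|\lambda(\pi A)-\lambda(\pi B)|\leqslant 10k\,|\Omega_k|^{-1/2}.
$$
Averaging over $B$ and using $\lambda(L_k)=0$, we obtain the same bound for $\E_\pi|\lambda(\pi A)|$. In other words,
\begin{equation}\label{eq:levelk}
\sum_{A\in L_k}|\lambda(A)|\leqslant 10k\binom nk|\Omega_k|^{-1/2}.
\end{equation}

Write $a=|Q_k|$ and let $(x)_j=x(x-1)\cdots(x-j+1)$. Then
$$
\frac{\binom nk}{|\Omega_k|}=\frac{(n)_{3r}}{(k)_a\,(n-k)_{3r-a}}\, .
$$
If $k\geqslant 0.45\,n$, each of the $3r$ factors of the denominator is at least $0.4\,n$, so the ratio is at most $(5/2)^{3r}\leqslant 16^r\leqslant(2n)^4$. If $k<0.45\,n$, the ratio is at most $n^{3r}=e^{o(n)}$, while $\binom nk\leqslant 2^ne^{-n/200}$ by Hoeffding's inequality. In both cases $\binom nk^2/|\Omega_k|\leqslant(2n)^4\,2^n$. Hence the right-hand side of (\ref{eq:levelk}) is $O(n^32^{n/2})$.

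\emph{The remaining levels.} Applying the same estimate to $\tilde\lambda$ covers the levels $n-h\leqslant k\leqslant n-2$. As $n-h\leqslant h+1$, we obtain
$$
\Lambda:=\sum_{2\leqslant|A|\leqslant n-2}|\lambda(A)|=O(n^42^{n/2}).
$$
Given $i\in[n]$, choose $\sigma\in\Sym_n$ with $\sigma(1)=i$. The level $L_1$ contributes $\lambda(\{i\})$ to $\ip{\lambda}{\sigma\psi}$, while $L_0$, $L_{n-1}$, and $L_n$ contribute $0$. Thus $|\lambda(\{i\})|\leqslant 1+\Lambda$. The same argument for $\tilde\lambda$ gives $|\lambda([n]\setminus\{i\})|\leqslant 1+\Lambda$. Altogether,
\[
\|\lambda\|_1\leqslant\Lambda+2n(1+\Lambda)=O(n^52^{n/2}).\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:pair} determines the best constant for two designs only up to a polynomial factor, and its proof is probabilistic. We do not know the exact polynomial order, nor an explicit pair of designs with constant $2^{n/2+o(n)}$.
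\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:sets}}\label{app:sets}

We give two constructions. In each of them, $\delta$ denotes $\max_{S\in\mathcal H}|f(S)|$.

The first construction uses at most $N-1$ sets. Remove a point $v_0$ from $V$ and split the rest into blocks whose sizes are distinct powers of $2$. On a block $B$ of size $b$, take Sylvester's Hadamard matrix $H$ of order $b$. Its entries are $\pm1$, its rows are orthogonal, and its first row is all ones. For each row, put into $\mathcal H$ the set $S\subseteq B$ on which that row equals $1$. In particular $B\in\mathcal H$.

Each coordinate of $H(f|_B)$ has the form $2f(S)-f(B)$ and so is at most $3\delta$ in absolute value. Since $\|H(f|_B)\|_2^2=b\,\|f|_B\|_2^2$, we get $\|f|_B\|_2\leqslant 3\delta$, and hence $\|f|_B\|_1\leqslant 3\delta\sqrt b$. The condition $f(V)=0$ gives $|f(v_0)|\leqslant\sum_B\|f|_B\|_1$. Therefore
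\begin{equation}\label{eq:had}
\|f\|_1\leqslant 6\delta\sum_B\sqrt{|B|}\leqslant\frac{6\delta\sqrt N}{1-2^{-1/2}}\leqslant 21\,\delta\sqrt N.
\end{equation}

The second construction depends on an integer $m$ with $1\leqslant m\leqslant N$. It uses the block argument of Montgomery-Smith~\cite{Mon90}. Split $V$ into $m$ blocks of size at most $2N/m$, and let $\xi$ be uniform on $\{-1,1\}^V$. For a block $B$, the variable $G_B=\sum_{v\in B}f(v)\xi_v$ is symmetric and satisfies $\E\, G_B^4\leqslant 3(\E\, G_B^2)^2$. The Paley--Zygmund inequality gives
$$
\Pr\big(G_B\geqslant\tfrac12\|f|_B\|_2\big)\geqslant\tfrac{3}{32}>\tfrac1{11}.
$$
The blocks are independent, so with probability at least $11^{-m}$ we have
\begin{equation}\label{eq:half}
\ip{f}{\xi}\geqslant\frac12\sum_B\|f|_B\|_2\geqslant\sqrt{\frac{m}{8N}}\;\|f\|_1\, .
\end{equation}

We now use the $\varepsilon$-net theorem for half-spaces (see \cite{HauWel87} and \cite[Chap.~10]{Mat02}). It states that, for every finite set $P\subset\R^N$ and every $0<\eta\leqslant 1/2$, some subset of $P$ with at most $C_0N\eta^{-1}\log(1/\eta)$ points meets every closed half-space containing at least $\eta|P|$ points of $P$. Take $P=\{-1,1\}^V$ and $\eta=11^{-m}$. For a suitable $C_1\geqslant 2$, we obtain at most $C_1^m(N-1)$ sign vectors such that, for every $f$, one of them satisfies (\ref{eq:half}). Let $\mathcal H$ consist of the corresponding sets $S=\{v:\xi_v=1\}$. If $f(V)=0$, then $\ip{f}{\xi}=2f(S)$, and so
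\begin{equation}\label{eq:net}
\|f\|_1\leqslant\delta\sqrt{32N/m}\, .
\end{equation}

If $\rho<C_1$, the lemma follows from (\ref{eq:had}). Otherwise it follows from (\ref{eq:net}) with $m=\min\{N,\lfloor\log\rho/\log C_1\rfloor\}$. \qed

\section{Proof of Lemma~\ref{lem:signs}}\label{app:signs}

We use two classical facts from representation theory (see \cite[Chaps.~2 and~7]{Dia88}). First, there are pairwise inequivalent, absolutely irreducible, real orthogonal representations $U_j$ of $\Sym_Y$, for $0\leqslant j\leqslant p/2$, of dimensions $D_j=\binom pj-\binom p{j-1}$, such that the space of functions on the $b$-subsets of $Y$ is equivariantly isometric to $\bigoplus_{j\leqslant\min(b,p-b)}U_j$. The summand $U_0$ corresponds to the constants. Second, the Schur orthogonality relations state that, for $u,v\in U_j$ and $u',v'\in U_{j'}$,
\begin{equation}\label{eq:schur}
\E_\sigma\big(\ip{u}{\sigma v}\ip{u'}{\sigma v'}\big)=
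\begin{cases}
\ip{u}{u'}\ip{v}{v'}/D_j, & \mbox{if $j=j'$},\\
0, & \mbox{otherwise}.
\end{cases}
\end{equation}
Since $p\geqslant 8$, we have $D_j\geqslant p-1$ for $1\leqslant j\leqslant p/2$. Indeed, $D_1=p-1$, $D_2=p(p-3)/2$, and $D_j=\binom pj\frac{p-2j+1}{p-j+1}\geqslant\binom p3/p$ for $j\geqslant 3$.

We also use the following case of the Hanson--Wright inequality \cite{RudVer13}. If $P$ is an orthogonal projection of rank $\ell$ and $\xi$ is a vector of independent uniform signs, then
\begin{equation}\label{eq:HW}
\Pr\big(\|P\xi\|_2^2<\ell/2\big)\leqslant 2e^{-c\ell}.
\end{equation}

Let $f_{kj}$ and $g_{kj}$ be the components in $U_j$ of $f|_{\Omega_k}$ and $g|_{\Omega_k}$, taken to be zero if $U_j$ does not occur for $\Omega_k$. Consider a pair $(k,j)$ with $j\geqslant 1$ for which $U_j$ does occur. Let $P_{kj}$ be the orthogonal projection of $U_j$ onto the orthogonal complement of the vectors $g_{lj}$, $l\neq k$. Its rank is at least $D_j-2(p-1)/3\geqslant D_j/3$.

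Condition on the values of $g$ outside $\Omega_k$. Then $P_{kj}$ is fixed, and $g|_{\Omega_k}\mapsto P_{kj}g_{kj}$ is an orthogonal projection of the same rank, applied to independent uniform signs. By (\ref{eq:HW}) and a union bound over at most $p^2$ pairs, with probability at least $1-2p^2e^{-cp}$ (for a smaller $c$) we have
\begin{equation}\label{eq:dist}
\|P_{kj}g_{kj}\|_2^2\geqslant D_j/6\qquad\mbox{for all such pairs }(k,j).
\end{equation}

Fix a function $g$ satisfying (\ref{eq:dist}), and let $f$ and $k$ be arbitrary. In the expansion $\ip{f}{\sigma g}=\sum_{j}\sum_l\ip{f_{lj}}{\sigma g_{lj}}$, the terms with $j=0$ do not depend on $\sigma$ and the others have mean zero. By (\ref{eq:schur}),
$$
\Var_\sigma\ip{f}{\sigma g}=\sum_{j\geqslant 1}\frac1{D_j}\,\Big\|\sum_l f_{lj}\otimes g_{lj}\Big\|_2^2\, .
$$
We keep only the indices $j$ that occur for $\Omega_k$ and apply $P_{kj}$ to the second tensor factor. This does not increase the norm, and it removes all terms with $l\neq k$. By (\ref{eq:dist}), we conclude that
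$$
\Var_\sigma\ip{f}{\sigma g}\geqslant\frac16\sum_{j\geqslant 1}\|f_{kj}\|_2^2=\frac16\sum_{A\in\Omega_k}\big(f(A)-\overline f_k\big)^2,
$$
which is (\ref{eq:signs}). \qed

\begin{thebibliography}{99}

\bibitem{BalPaj90}
K.~Ball and A.~Pajor. Convex bodies with few faces. \emph{Proc. Amer. Math. Soc.} 110 (1990), 225--231.

\bibitem{Ber61}
J.~M. Berger. A note on error detection codes for asymmetric channels. \emph{Information and Control} 4 (1961), 68--73.

\bibitem{Bol01}
P.~J. Boland. Signatures of indirect majority systems. \emph{J. Appl. Probab.} 38 (2001), 597--603.

\bibitem{BTK}
N.~G. de Bruijn, C.~van Ebbenhorst Tengbergen, and D.~Kruyswijk. On the set of divisors of a number. \emph{Nieuw Arch. Wiskunde} (2) 23 (1951), 191--193.

\bibitem{Dia88}
P.~Diaconis. \emph{Group Representations in Probability and Statistics}. Institute of Mathematical Statistics, Hayward, 1988.

\bibitem{Duk07}
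A.~Dukhovny. Lattice polynomials of random variables. \emph{Statist. Probab. Lett.} 77 (2007), 989--994.

\bibitem{Glu89}
E.~D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.} 64 (1989), 85--96.

\bibitem{HauWel87}
D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2 (1987), 127--151.

\bibitem{KocMukSam99}
S.~Kochar, H.~Mukerjee, and F.~J. Samaniego. The ``signature'' of a coherent system and its application to comparisons among systems. \emph{Naval Res. Logist.} 46 (1999), 507--523.

\bibitem{LPRT}
A.~E. Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.} 195 (2005), 491--523.

\bibitem{MarMat11}
J.-L. Marichal and P.~Mathonet. Extensions of system signatures to dependent lifetimes: Explicit expressions and interpretations. \emph{J. Multivariate Anal.} 102 (2011), 931--936.

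\bibitem{MMNP}
J.-L. Marichal, P.~Mathonet, J.~Navarro, and C.~Paroissin. Joint signature of two or more systems with applications to multistate systems made up of two-state components. \emph{European J. Oper. Res.} 263 (2017), 559--570.

\bibitem{MMW}
J.-L. Marichal, P.~Mathonet, and T.~Waldhauser. On signature-based expressions of system reliability. \emph{J. Multivariate Anal.} 102 (2011), 1410--1416.

\bibitem{Mat02}
J.~Matou\v sek. \emph{Lectures on Discrete Geometry}. Springer, New York, 2002.

\bibitem{Men19}
S.~Mendelson. On the geometry of random polytopes. arXiv:1902.01664, 2019.

\bibitem{Mon90}
S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109 (1990), 517--522.

\bibitem{NavFer20}
J.~Navarro and J.~Fern\'andez-S\'anchez. On the extension of signature-based representations for coherent systems with dependent non-exchangeable components. \emph{J. Appl. Probab.} 57 (2020), 429--440.

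\bibitem{NavRyc07}
J.~Navarro and T.~Rychlik. Reliability and expectation bounds for coherent systems with exchangeable components. \emph{J. Multivariate Anal.} 98 (2007), 102--113.

\bibitem{NavRycSpi21}
J.~Navarro, T.~Rychlik, and F.~Spizzichino. Conditions on marginals and copula of component lifetimes for signature representation of system lifetime. \emph{Fuzzy Sets and Systems} 415 (2021), 99--117.

\bibitem{RudVer13}
M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18 (2013), no.~82.

\bibitem{Sam85}
F.~J. Samaniego. On closure of the IFR class under formation of coherent systems. \emph{IEEE Trans. Reliab.} 34 (1985), 69--72.

\bibitem{Sid67}
Z.~\v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62 (1967), 626--633.

\end{thebibliography}

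\end{document}
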